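# A SHORT PROOF OF THE SURE SCREENING PROPERTY FOR ULTRAHIGH-DIMENSIONAL INTERVAL-CENSORED FAILURE TIME DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Du, Liu and Sun (2023) screen covariates for an interval-censored failure time by their distance correlations with an empirically standardized response. We give a short, self-contained proof of their sure screening theorem. Hölder's inequality controls all the averages involved through a single lemma, with no truncation and no reduction to U-statistics. We use their sub-Gaussian tail and minimum signal conditions, and we make explicit that the denominators of the population utilities must stay away from zero. An example shows that the theorem is false if this requirement is simply omitted. At the threshold $cn^{-\kappa}$, $0\le\kappa<1/2$, the proof also enlarges the admissible dimension from $\log p=o(n^{(1-2\kappa)/3})$ to $\log p=o(n^{1-2\kappa})$.

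**Key words and phrases:** Distance correlation, Hölder's inequality, interval-censored data, sure screening property, V-statistic.

## 1. Introduction

A screening rule is useful only if it is unlikely to discard an important covariate. Fan and Lv (2008) established this sure screening property for marginal correlations in the linear model. Li, Zhong and Zhu (2012) obtained a model-free version from the distance correlation (DC) of Székely, Rizzo and Bakirov (2007). Zhang et al. (2023) carried the method over to interval-censored (IC) data, taking as the response the standardized length and endpoint of the observed interval. Their main result, their Theorem 1, is the subject of this paper.

The existing argument has two layers. The first is due to Li, Zhong and Zhu (2012), who treat the three terms of the sample distance covariance separately. They reduce the terms to U-statistics, truncate the kernels, apply the permutation argument of Hoeffding (1963) to the bounded parts, and estimate the remainders. The second layer, as outlined in Section 4 of Zhang et al. (2023), is a further tail bound for the effect of estimating the response.

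We replace both layers by one lemma. Every average that matters, including the two sample variances, is an average of a product of two distances over all quadruples of subjects. A given subject occurs in at most a fraction $4/n$ of the quadruples, and Hölder's inequality turns this count into an exponential bound. Repeated indices are covered by the same calculation. The rest is deterministic, since estimating the response only multiplies each distance by a factor close to one.

The ingredients have precedents. The form of Hölder's inequality that we use, and reprove, belongs to Finner (1992). Concentration bounds based on counting how often each variable occurs appear in Gavinsky et al. (2015), Pelekis, Ramon and Wang (2017) and Wang, Guo and Ramon (2017); see also Ai et al. (2026) for U-statistics. Dueck et al. (2014, Theorem 2.1) compared distances under estimated and true standardization term by term to prove strong consistency, and our comparison is a multiplicative form of theirs. Truncation could also be avoided through Bernstein's inequality for U-statistics with sub-exponential kernels (see Pitcan, 2017), but that route retains the permutation argument and separate tail estimates for the diagonal sums. Our contribution is the short derivation of the screening theorem, together with an example showing why it needs a nondegeneracy condition.

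Section 2 fixes the notation and Section 3 recalls the procedure. The theorems are stated in Section 4, the example is in Section 5, and Section 6 contains some remarks. The complete proofs follow under Supplementary Materials.

## 2. Notations, Assumptions and Distance Correlation

There are $n\ge2$ independent and identically distributed subjects. Each has a failure time $T$, examination times $0\le U<V$ and covariates $\mathbf Z=(Z_1,\dots,Z_p)^T$. The time $T$ is seen only through
$$\Delta_1=I(T<U),\qquad \Delta_2=I(U\le T<V),\qquad \Delta_3=1-\Delta_1-\Delta_2 .$$
The active set $\mathcal A$ consists of those $k$ for which $P(T>t\mid\mathbf Z)$ depends on $Z_k$. Both $p$ and the distribution may vary with $n$.

Let $\mathbf u,\mathbf v$ be random vectors with finite second moments, and let $(\mathbf u_i,\mathbf v_i)$ be independent copies of the pair. With $\|\cdot\|$ the Euclidean norm, put
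$$
\begin{aligned}
S_1(\mathbf u,\mathbf v)&=E(\|\mathbf u_1-\mathbf u_2\|\,\|\mathbf v_1-\mathbf v_2\|),\\
S_2(\mathbf u,\mathbf v)&=E(\|\mathbf u_1-\mathbf u_2\|\,\|\mathbf v_3-\mathbf v_4\|),\\
S_3(\mathbf u,\mathbf v)&=E(\|\mathbf u_1-\mathbf u_2\|\,\|\mathbf v_1-\mathbf v_3\|).
\end{aligned}
$$
The squared distance covariance and the squared DC are
$$
\operatorname{dcov}^2=S_1+S_2-2S_3,\qquad
\operatorname{dcorr}^2(\mathbf u,\mathbf v)=\frac{\operatorname{dcov}^2(\mathbf u,\mathbf v)}{\sqrt{\operatorname{dcov}^2(\mathbf u,\mathbf u)\operatorname{dcov}^2(\mathbf v,\mathbf v)}}. \tag{2.1}
$$
We use two basic facts from Székely, Rizzo and Bakirov (2007): $\operatorname{dcov}^2(\mathbf u,\mathbf u)>0$ unless $\mathbf u$ is constant, and $0\le\operatorname{dcorr}^2\le1$.

To obtain the sample version $\widehat S_j$, replace the subscripts $1,2,3,4$ by $i_1,i_2,i_3,i_4$, and the expectation by the average over all $\mathbf i=(i_1,\dots,i_4)\in\{1,\dots,n\}^4$. Summing out the unused indices gives the formulas of Zhang et al. (2023). Substituting the $\widehat S_j$ in (2.1) defines $\widehat{\operatorname{dcov}}{}^2$ and $\widehat{\operatorname{dcorr}}{}^2$.

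## 3. Distance Correlation Screening Procedure

For a fixed constant $\eta>0$, Zhang et al. (2023) describe the observed interval by
$$L=\Delta_1U+\Delta_2(V-U)+\Delta_3(\eta-V),\qquad H=\Delta_1U+(\Delta_2+\Delta_3)V .$$
In all three cases $|L|\le\eta+H$. Write $\mu_1,\mu_2$ for the means of $L,H$ and $\sigma_1,\sigma_2$ for their standard deviations, with hats for the sample versions. The true and estimated responses are
$$
\mathbf Y=(L^*,H^*)=\Big(\frac{L-\mu_1}{\sigma_1},\frac{H-\mu_2}{\sigma_2}\Big),\qquad
\widehat{\mathbf Y}_i=\Big(\frac{L_i-\hat\mu_1}{\hat\sigma_1},\frac{H_i-\hat\mu_2}{\hat\sigma_2}\Big).
$$
Fix $c>0$ and $0\le\kappa<1/2$. The utility, its estimator and the selected set are
$$
\omega_k=\operatorname{dcorr}^2(Z_k,\mathbf Y),\qquad
\hat\omega_k=\widehat{\operatorname{dcorr}}{}^2(Z_k,\widehat{\mathbf Y}),\qquad
\widehat{\mathcal A}=\{k:\hat\omega_k\ge cn^{-\kappa}\}.
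$$
We use the divisor $n$ in the sample variances. Any other common divisor rescales $\widehat{\mathbf Y}$ and leaves $\hat\omega_k$ unchanged. If a sample denominator vanishes, we set $\hat\omega_k=0$.

The definition of $\omega_k$ presupposes that $\sigma_1$, $\sigma_2$ and
$$\tau_k=\min\{\operatorname{dcov}^2(Z_k,Z_k),\ \operatorname{dcov}^2(\mathbf Y,\mathbf Y)\}$$
are positive, and we assume this throughout.

## 4. Asymptotic Properties

We refer to the following conditions, whose constants do not depend on $k$, $p$ or $n$.

- **C0.** The denominators $\sigma_1$, $\sigma_2$ and $\tau_k$ are bounded below by a positive constant.
- **C1.** There are $s_0>0$ and $K_0<\infty$ with $E\exp(s_0H^2)\le K_0$ and $E\exp(s_0Z_k^2)\le K_0$ for all $k$.
- **C2.** $\min_{k\in\mathcal A}\omega_k\ge2cn^{-\kappa}$.

Conditions C1 and C2 are those of Zhang et al. (2023), whose variable $\widetilde V$ equals $H$. Condition C0 is the uniform version of the positivity just noted. It is not listed in their theorem, but Section 5 shows that the theorem fails if the denominators are unrestricted.

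**Theorem 1.** *Under C1, there are constants $b,C>0$, depending only on $s_0$, $K_0$, $\eta$ and a positive lower bound for $\sigma_1$ and $\sigma_2$, such that*
$$P(|\hat\omega_k-\omega_k|\ge\epsilon)\le C\exp(-bn\tau_k^2\epsilon^2)\qquad(1\le k\le p,\ 0<\epsilon\le1). \tag{4.1}$$
*Under C0 and C1, there is a constant $c_1>0$ such that*
$$P\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\kappa}\Big)\le Cp\exp(-c_1n^{1-2\kappa}). \tag{4.2}$$
*If C2 also holds, then*
$$P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-C|\mathcal A|\exp(-c_1n^{1-2\kappa}). \tag{4.3}$$

**Theorem 2.** *If C0, C1 and C2 hold and $\omega_k=0$ for every $k\notin\mathcal A$, then*
$$P\Big(\max_{k\notin\mathcal A}\hat\omega_k<\min_{k\in\mathcal A}\hat\omega_k\Big)\ge1-Cp\exp(-c_1n^{1-2\kappa}).$$

In place of $\exp(-c_1n^{1-2\kappa})$, Theorems 1 and 2 of Zhang et al. (2023) have
$$\exp\{-c_1n^{1-2(\kappa+\gamma)}\}+n\exp(-c_2n^\gamma),\qquad 0<\gamma<1/2-\kappa. \tag{4.4}$$
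The first term of (4.4) is already larger than $\exp(-c_1n^{1-2\kappa})$, so their bounds follow for every such $\gamma$ and every $c_2>0$. Our error probabilities tend to zero whenever $\log p=o(n^{1-2\kappa})$. For complete data, Li, Zhong and Zhu (2012) noted this range for uniformly bounded variables.

Given C1, condition C0 holds as soon as the ordinary variances of $L$, $H$ and the $Z_k$ are bounded away from zero. Indeed, for fixed $s,K,a>0$, the laws on $\mathbb R^d$ with $E\exp(s\|\mathbf u\|^2)\le K$ and $E\|\mathbf u-E\mathbf u\|^2\ge a$ form a weakly compact set. On this set $\operatorname{dcov}^2(\mathbf u,\mathbf u)$ is positive and, by uniform integrability, continuous. In particular, C0 adds nothing to C1 when the covariates are standardized and the law of $(L,H)$ is fixed.

## 5. An Example

We show that neither the restriction on $\tau_k$ nor that on $\sigma_1,\sigma_2$ can simply be deleted, even for the weaker rate (4.4). This section is not used in the proofs.

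Let $W$ and $B$ be independent Bernoulli variables with success probabilities $1/2$ and $n^{-7}$, and put $\xi=B+n^{-3}W$. Then $E(n^3\xi-W)^2=1/n$. The DC is scale invariant and each $S_j$ is continuous under mean square convergence, so $\operatorname{dcorr}^2(\xi,W)\to1$.

Consider the event that $B_1=1$, $B_2=\dots=B_n=0$ and the mean of the $W_i$ lies in $[1/4,3/4]$. For large $n$ its probability is at least $n^{-7}/2$. For binary data, distances equal squared distances, and expanding (2.1) shows that $\widehat{\operatorname{dcov}}{}^2$ is four times the squared sample covariance. On this event, therefore,
$$
\widehat{\operatorname{dcov}}{}^2(B,W)\le\frac4{n^2},\qquad
\widehat{\operatorname{dcov}}{}^2(B,B)=\frac{4(n-1)^2}{n^4},\qquad
\widehat{\operatorname{dcov}}{}^2(W,W)\ge\frac9{64}.
$$
Replacing $B$ by $\xi$ changes these quantities by $O(n^{-3})$. Hence $\widehat{\operatorname{dcorr}}{}^2(\xi,W)=O(1/n)$ on the event.

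Now take $p=1$, $\kappa=0$, $c=1/4$ and either of two designs.

a) Let $Z_1=\xi$, $U=1$, $V=3$ and $T=(1+3W)/2$. Then $(L,H)=(1+W,1+2W)$, so $\sigma_1,\sigma_2$ are fixed, while $\tau_1\to0$.

b) Let $Z_1=W$, $U=1+\xi$, $V=4$ and $T=(1+W)/4$. Then $L=H=1+\xi$, so $\sigma_1=\sigma_2\to0$. Here $\tau_1$ stays away from zero, because $\mathbf Y\to(2W-1,2W-1)$ in mean square.

In both designs $\mathcal A=\{1\}$, and $\omega_1$ and $\hat\omega_1$ are the population and sample squared DC of $(\xi,W)$. All variables are bounded, so C1 holds, and C2 holds for large $n$. Yet with probability at least $n^{-7}/2$ we have both $|\hat\omega_1-\omega_1|\ge c$ and $1\notin\widehat{\mathcal A}$. Since (4.4) decays faster than any power of $n$, both assertions of the sure screening theorem fail.

The uniform deviation bound can fail even when the law does not vary with $n$. In design a), let $Z_k$ be the variable $\xi$ built with $k$ in place of $n$, using the same $W$ for all $k$. Take $p=n$ and apply the calculation to $Z_n$.

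## 6. Discussion and Concluding Remarks

The censoring mechanism enters the proof only through the inequality $|L|\le\eta+H$. The parameter $\gamma$ and the second term of (4.4) reflect truncation, which is why neither appears in our bounds.

Inequality (4.1) also allows some degeneracy. If C1 holds and $\sigma_1,\sigma_2$ are bounded away from zero, then $\min_k\tau_k\ge n^{-\gamma}$ is enough for the deviation bound at the original rate (4.4). For (4.3), only the $\tau_k$ with $k\in\mathcal A$ matter.

## Supplementary Materials

**Lemma.** *Let $0<s\le1\le K$, and suppose that $E\exp(4s\|\mathbf u\|^2)\le K$ and $E\exp(4s\|\mathbf v\|^2)\le K$. Then, for $j=1,2,3$ and $0<\delta\le1$, we have $S_j(\mathbf u,\mathbf v)\le K/s$ and*
$$P\{|\widehat S_j(\mathbf u,\mathbf v)-S_j(\mathbf u,\mathbf v)|\ge\delta\}\le2\exp\Big(2K-\frac{ns^2\delta^2}{16K}\Big).$$

**Proof.** Write $s\widehat S_j=n^{-4}\sum_{\mathbf i}h_{\mathbf i}$, where $h_{\mathbf i}\ge0$ is $s$ times a product of two distances. Such a product is at most the sum of the squared norms of its four endpoints. By convexity of the exponential, $Ee^{h_{\mathbf i}}\le K$, whether or not indices repeat. In particular $Eh_{\mathbf i}$, and likewise $sS_j$, lie in $[0,K]$. They are equal unless $\mathbf i$ has a repeated entry, which happens for at most a fraction $6/n$ of the quadruples. Thus
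$$s\,|E\widehat S_j-S_j|\le6K/n. \tag{S.1}$$

Fix $|t|\le1$ and put $F_{\mathbf i}=e^{th_{\mathbf i}}$. The power series gives $e^{tx}\le1+tx+t^2e^x$ for $x\ge0$, so
$$EF_{\mathbf i}\le\exp(tEh_{\mathbf i}+Kt^2). \tag{S.2}$$

Let $E_l$ denote integration over the data of subject $l$ alone. At most $r=4n^3$ of the $F_{\mathbf i}$ involve this subject, and the others are constants for $E_l$. Hölder's inequality for $r$ factors, padded with ones if necessary, gives
$$E_l\prod_{\mathbf i}F_{\mathbf i}^{1/r}\le\prod_{\mathbf i}(E_lF_{\mathbf i})^{1/r}.$$
Each $E_lF_{\mathbf i}$ again involves only subjects listed in $\mathbf i$, so we may apply this step for $l=1,\dots,n$ in turn. With (S.2), we obtain
$$Ee^{nts\widehat S_j/4}=E\prod_{\mathbf i}F_{\mathbf i}^{1/r}\le\prod_{\mathbf i}(EF_{\mathbf i})^{1/r}\le\exp\Big\{\frac n4\big(tsE\widehat S_j+Kt^2\big)\Big\}.$$
By (S.1), it follows that $E\exp\{nts(\widehat S_j-S_j)/4\}\le\exp(2K+nKt^2/4)$. Markov's inequality with $t=\pm s\delta/(2K)$ bounds the two tails. ∎

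**Proof of Theorem 1.** By C1 and $|L|\le\eta+H$, the lemma applies to every pair chosen from $Z_k,\mathbf Y,L^*,H^*$, with common $s$ and $K$ that depend only on the quantities named in the theorem. Put
$$M=K/s,\qquad\delta=\epsilon\tau_k/(48M).$$
Here $M\ge1$, and $\delta\le1$ because $\tau_k\le2M$ by (2.1).

Apply the lemma to $\widehat S_1,\widehat S_2,\widehat S_3$ for the pairs $(Z_k,\mathbf Y)$, $(Z_k,Z_k)$ and $(\mathbf Y,\mathbf Y)$, and to $\widehat S_1$ for $(L^*,L^*)$ and $(H^*,H^*)$. Outside an event of probability at most
$$22\exp\{2K-ns^2\delta^2/(16K)\},$$
all eleven averages are within $\delta$ of their population values. This bound has the form required in (4.1), so it suffices to show that these eleven inequalities imply $|\hat\omega_k-\omega_k|<\epsilon$.

The last two averages equal $2\hat\sigma_m^2/\sigma_m^2$, $m=1,2$, and their population values equal $2$. Hence $\sigma_m^2/\hat\sigma_m^2\in[1-\delta,1+\delta]$. The means cancel in differences, so for all $i$ and $l$,
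$$(1-\delta)\|\mathbf Y_i-\mathbf Y_l\|^2\le\|\widehat{\mathbf Y}_i-\widehat{\mathbf Y}_l\|^2\le(1+\delta)\|\mathbf Y_i-\mathbf Y_l\|^2.$$
Each of the other nine statistics is an average of products of two distances. Replacing $\mathbf Y$ by $\widehat{\mathbf Y}$ therefore multiplies it by a factor in $[1-\delta,1+\delta]$, and leaves it within $\delta+\delta(M+\delta)\le3M\delta$ of its population value. Consequently each of the three squared distance covariances in $\hat\omega_k$ has error at most $12M\delta=\epsilon\tau_k/4$.

Divide the numerator and denominator of $\hat\omega_k$ by the denominator of $\omega_k$. By the definition of $\tau_k$, this gives $\hat\omega_k=(\omega_k+\alpha)/(1+\beta)$ with $|\alpha|,|\beta|\le\epsilon/4$. Since $0\le\omega_k\le1$,
$$|\hat\omega_k-\omega_k|=\frac{|\alpha-\beta\omega_k|}{1+\beta}\le\frac{\epsilon/2}{3/4}<\epsilon .$$
This proves (4.1).

Under C0, take $\epsilon=\min(c,1)\,n^{-\kappa}$ and sum (4.1) over $k\le p$ to get (4.2). Under C2, an index $k\in\mathcal A$ can be missing from $\widehat{\mathcal A}$ only if $|\hat\omega_k-\omega_k|>cn^{-\kappa}$. Summing over $k\in\mathcal A$ gives (4.3). ∎

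**Proof of Theorem 2.** Outside the event in (4.2), we have $\hat\omega_k<cn^{-\kappa}$ for all $k\notin\mathcal A$ and $\hat\omega_k>cn^{-\kappa}$ for all $k\in\mathcal A$. ∎

## References

Ai, J., Chen, Y., Kuželka, O. and Wang, Y. (2026). Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551.

Dueck, J., Edelmann, D., Gneiting, T. and Richards, D. (2014). The affinely invariant distance correlation. *Bernoulli* **20**, 2305–2330.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893–1901.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* **47**, 99–108.

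Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Am. Statist. Assoc.* **107**, 1129–1139.

Pelekis, C., Ramon, J. and Wang, Y. (2017). Hölder-type inequalities and their applications to concentration and correlation bounds. *Indag. Math.* **28**, 170–182.

Pitcan, Y. (2017). Concentration inequalities for U-statistics: a survey with explicit constants. arXiv:1712.06160.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794.

Wang, Y., Guo, Z.-C. and Ramon, J. (2017). Learning from networked examples. *Proc. Mach. Learn. Res.* **76**, 641–666.

Zhang, J., Du, M., Liu, Y. and Sun, J. (2023). A new model-free feature screening procedure for ultrahigh-dimensional interval-censored failure time data. *Statist. Sinica* **33**, 1809–1830.
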